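\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vare}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\begin{document}

\title{Cascade limits of inhomogeneous multi-type\\
Galton--Watson processes with immigration}
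\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galton--Watson processes with immigration and $d$ types are studied, whose
offspring and immigration laws depend arbitrarily on the generation and need
not have moments. Each coordinate is either left unscaled or divided by
constants tending to infinity. The contributions of the single generations of
immigrants are assumed to be uniformly asymptotically negligible. We determine
all limit distributions in which no coordinate vanishes identically. If the
rescaled reproduction tends to the identity, they are exactly the cascade laws,
which are built from at most $d$ homogeneous continuous time branching processes
with immigration acting on separated time scales. All $d$ stages can be
necessary. For arbitrary offspring laws, one further substitution step appears.
A single stage suffices for one type, and also for unscaled processes with at
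most one child per individual. In particular, the conjecture of Gy\"orfi,
Isp\'any, Pap and Varga that all compound Poisson laws are INAR(1) limits fails
under their near criticality assumption.

\emph{Keywords:} Multi-type branching process; varying environment; INAR(1)
model; self-decomposability; compact semigroup

\emph{AMS 2020 Subject Classification:} Primary 60J80, Secondary 60F05; 60E07
\end{abstract}

\section{Introduction}

Consider a population with $d$ types that evolves by the recursion
\begin{equation}\label{GWI}
 \begin{cases}
  X_n=\sum\limits_{i=1}^d\sum\limits_{j=1}^{X_{n-1,i}}\xi_{n,i,j}+\vare_n,
   & n\in\NN,\\
  X_0=0.
 \end{cases}
\end{equation}
The offspring vectors $\xi_{n,i,j}$ and the immigration vectors $\vare_n$ are
independent and $\ZZ_+^d$-valued, and the law of $\xi_{n,i,j}$ does not depend
on $j$. For $d=1$ and Bernoulli offspring with mean $\varrho_n$, this is the
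inhomogeneous INAR(1) model. Let $Y_{n,k}$ count the members of generation $n$
that descend from $\vare_k$, with $Y_{n,n}=\vare_n$. Then
\[
 X_n=Y_{n,1}+\dots+Y_{n,n},
\]
and the summands are independent.

We allow norming vectors $a_n\in\NN^d$ such that, for each type $i$, either
$a_{n,i}=1$ for all $n$ (a \emph{discrete} type) or $a_{n,i}\to\infty$ (a
\emph{continuous} type). The coordinatewise quotient $X_n/a_n$ lies in the
product $S$ of one copy of $\ZZ_+$ for each discrete type and one copy of
$\RR_+$ for each continuous type. A law $\pi$ on $S$ is called \emph{full} if
$\pi(x_i>0)>0$ for all $i$. A full law may well be concentrated on a ray.

Which full laws are limits of $X_n/a_n$? Without a restriction every law is,
since the last immigrants may make up the whole population. We impose the
classical condition for triangular arrays:
\begin{equation}\tag{H1}\label{H1}
 \max_{1\le k\le n}\PP\big(|Y_{n,k}/a_n|>\delta\big)\to0
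 \quad\text{as $n\to\infty$, for all $\delta>0$.}
\end{equation}
The process is called \emph{nearly degenerate} if
\begin{equation}\tag{H2}\label{H2}
 \Big(\sum_{j=1}^{a_{n-1,i}}\xi_{n,i,j}\Big)\Big/a_n\to e_i
 \quad\text{in probability, for $i=1,\dots,d$,}
\end{equation}
where $e_1,\dots,e_d$ is the standard basis. Without norming, \eqref{H2} says
that $\PP(\xi_{n,i,1}=e_i)\to1$. For the INAR(1) model it is the near
criticality $\varrho_n\to1$.

The question comes from Gy\"orfi, Isp\'any, Pap and Varga \cite{GIPV}. They
obtained Poisson and compound Poisson limits for INAR(1) processes with
\begin{equation}\label{rho}
 \varrho_n<1,\qquad \varrho_n\to1,\qquad \sum_n(1-\varrho_n)=\infty,
\end{equation}
and conjectured that all compound Poisson laws occur as INAR(1) limits. Kevei
\cite{K} and Kevei and Kubatovics \cite{KK1,KK2} treated more general offspring
laws for one type, under moment conditions. In \cite{KK2} the time-changed
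process is shown to converge to a stationary homogeneous branching process with
immigration. Gonz\'alez et al.\ \cite{GKMP} proved a limit theorem with norming
for one type. For several types, Gy\"orfi, Isp\'any, Kevei and Pap \cite{GIKP}
handled Bernoulli and almost Bernoulli offspring, and noted that their
computations do not carry over to general offspring laws. These papers give
sufficient conditions for convergence. To our knowledge, the class of possible
limits has not been determined for several types.

The results just mentioned suggest that every limit is the equilibrium of a
homogeneous continuous time process. So does the theorem of Urbanik \cite{U}: a
limit of operator-normed infinitesimal sums of independent vectors, if not
supported by a hyperplane, is decomposable by a single semigroup $\ee^{-tQ}$
tending to zero. We show that the suggestion is correct for one type and wrong
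for $d\ge2$, and we find what replaces it.

A homogeneous branching process with immigration may conserve the weighted
totals of some disjoint classes of types and forget everything else. These
totals can be driven by a second, infinitely slower process of the same kind
with fewer types, and so on, until nothing is conserved. We call the resulting
law a \emph{cascade law}; see Definition \ref{cascade}. Our main results are
the following.
\begin{itemize}
\item Under \eqref{H1} and \eqref{H2}, the full limits are exactly the full
 cascade laws. They are also exactly the full laws for which the set of
 branching transitions with immigration that preserve the law is connected
 (Theorem \ref{main}).
\item Under \eqref{H1} alone, the full limits are exactly the full laws
 obtained from a cascade law by one substitution of independent clusters for
 individuals, which preserves the class totals (Theorem \ref{general}). No
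 assumption is made on the offspring laws.
\item A cascade has at most $d$ stages. For every $d$ there is an unscaled
 process satisfying \eqref{H1} and \eqref{H2} whose limit needs $d$ stages
 (Theorem \ref{sharp}).
\end{itemize}
The time scales are not part of the hypotheses. In particular, no ratio of
birth, death or immigration rates is assumed to converge.

The idea of studying the compact semigroup that preserves a limit law, and its
idempotents, is Urbanik's \cite{U}. We obtain one-parameter semigroups by the
method of Mostert and Shields \cite{MS}. Self-decomposability with respect to a
given branching semigroup goes back to Steutel and van Harn \cite{SH} and van
Harn, Steutel and Vervaat \cite{HSV}; see also \cite{HS} for networks of queues.
The new ingredients here are the description of the idempotent branching
transitions (Lemma \ref{idem}), a connectedness argument that does not require
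small reproduction steps (Lemma \ref{limit}), and the construction of a process
converging to a prescribed cascade law.

Section 2 defines cascade laws and proves four lemmas on the preserving
semigroup. Section 3 deals with nearly degenerate offspring and Section 4 with
arbitrary offspring. Section 5 concerns unscaled processes. It contains a test
by linear equations, the sharpness result and the answer to the conjecture. Two
technical lemmas are proved in the Appendix.

\section{Preliminaries}

A \emph{state space} is a product $S$ of $d\ge0$ factors, each $\ZZ_+$ or
$\RR_+$. For $d=0$ it is $\{0\}$. The \emph{exponent} of a law $\nu$ on $S$ is
\[
 \psi_\nu(u):=-\log\int\ee^{-\ip{u}{x}}\,\nu(\dd x),\qquad u\in\RR_+^d .
\]
We use the continuity theorem in the following forms. Weak convergence is
equivalent to pointwise, and also to locally uniform, convergence of the
exponents. A pointwise limit of exponents of laws on $S$ that is continuous at
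$0$ is the exponent of a law on $S$. A sequence $(\nu_k)$ is tight if and only if
$\lim_{t\downarrow0}\limsup_k\psi_{\nu_k}(t\one)=0$, where $\one=(1,\dots,1)$.

A \emph{transition} from $S$ to a state space $S'$ is a Markov kernel
\[
 P(x,\cdot)=K(x,\cdot)*\eta,
\]
where $\eta$ is a law on $S'$, and $K$ is a Markov kernel from $S$ to $S'$ such
that $K(x,\cdot)$ has exponent $\ip{x}{V(\cdot)}$ for a vector function $V$. We
call $K$ the \emph{offspring kernel} and $\eta$ the \emph{immigration}, and we
write $P=(V,\phi)$ with $\phi=\psi_\eta$. Kernels and maps act on the right, so
$PP'$ means $P$ followed by $P'$. Thus
\begin{equation}\label{product}
 (V,\phi)(V',\phi')=(V\circ V',\ \phi\circ V'+\phi'),\qquad
 \psi_{\nu P}=\psi_\nu\circ V+\phi .
\end{equation}
The first formula makes sense for all pairs of continuous non-negative
functions. It is jointly continuous for locally uniform convergence, which we
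metrize by $\dist$. A law is regarded as a transition from $\{0\}$.

Let $I$ be the identity transition, and let $\Pi=\Pi_\pi=(0,\psi_\pi)$ be the
transition that sends every state to the law $\pi$. Put
\[
 D(\pi):=\{P:\ P\text{ is a transition from $S$ to $S$ and }\pi P=\pi\}.
\]
This is a monoid, and $P\Pi=\Pi P=\Pi$ for all $P\in D(\pi)$. Let $D$ be a
submonoid containing $\Pi$, and let $\cC$ be the connected component of $\Pi$ in
$D$. For $P\in D$, the set $\cC P$ is connected and contains $\Pi$. Therefore
\begin{equation}\label{ideal}
 \cC D\subset\cC,\qquad\text{and $D$ is connected if $I\in\cC$.}
\end{equation}

Let $C_1,\dots,C_r$, $0\le r\le d$, be disjoint non-empty sets of types, called
\emph{classes}. They need not cover all types. Suppose that each class consists
only of discrete or only of continuous types. Choose weights $w_i>0$, with
$w_i=1$ for discrete types. The map
\[
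 A:S\to S',\qquad (xA)_k=\sum_{i\in C_k}w_ix_i,\quad k=1,\dots,r,
\]
is called a \emph{lumping}. The type $k$ of $S'$ is discrete or continuous
according to $C_k$. A choice of representatives $i_k\in C_k$ gives a
\emph{section} $\sigma:S'\to S$, namely $x'\sigma=\sum_kx'_ke_{i_k}/w_{i_k}$.
Both $A$ and $\sigma$ are deterministic transitions, and $\sigma A=I$.

\begin{Def}\label{cascade}
A \emph{homogeneous process} on $S$ is a continuous family $(T_t)_{t\ge0}$ of
transitions on $S$ with $T_0=I$ and $T_{s+t}=T_sT_t$. It is a \emph{relaxation}
if there are a lumping $A:S\to S'$ with $r<d$ and a transition $R$ from $S'$ to
$S$ such that
\[
 T_tA=A\quad(t\ge0),\qquad T_t\to AR\quad(t\to\infty).
\]
The unit mass on the space $\{0\}$ is a cascade law with no stages. A law $\pi$
on $S$ is a \emph{cascade law} with $h$ stages if $\pi=\pi'R$, where $R$ belongs
to a relaxation and $\pi'$ is a cascade law on $S'$ with $h-1$ stages.
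\end{Def}

Necessarily $h\le d$. A cascade law with one stage is an \emph{equilibrium}:
there is a homogeneous process with $T_t\to\Pi_\pi$, that is, one that converges
to $\pi$ from every initial state. For any relaxation we have $ARA=A$ and
$ART_t=AR$. Multiplying on the left by a section gives
\begin{equation}\label{relax}
 RA=I,\qquad RT_t=R .
\end{equation}
In particular, $\pi=\pi'R$ implies $\pi A=\pi'$ and $T_t\in D(\pi)$.

We attach pairs $P_{m,n}=(V_{m,n},\phi_{m,n})$, $m\le n$, to the process
\eqref{GWI}. Take $a_{m,i}$ individuals of type $i$ in generation $m$, count
their descendants in generation $n$, and divide by $a_n$. The exponent of this
vector is the $i$th component of $V_{m,n}$. The function $\phi_{m,n}$ is the
exponent of $\sum_{m<k\le n}Y_{n,k}/a_n$. If $\psi_n$ denotes the exponent of
$X_n/a_n$, then the branching property gives
\begin{equation}\label{flow}
 P_{m,m}=I,\qquad P_{l,n}=P_{l,m}P_{m,n},\qquad
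 \psi_n=\psi_m\circ V_{m,n}+\phi_{m,n}.
\end{equation}
Condition \eqref{H2} means that $V_{n-1,n}$ tends to the identity map. If there
are continuous types, $P_{m,n}$ need not be a transition on the whole of $S$.

\begin{Lem}\label{compact}
Let $\pi$ be full, and let $\nu_k\to\pi$ and $\nu_k'\to\pi$. Let
$Q_k=(V_k,\phi_k)$ satisfy $\psi_{\nu'_k}=\psi_{\nu_k}\circ V_k+\phi_k$. Assume
either that the $Q_k$ are transitions on $S$, or that $Q_k=P_{m_k,n_k}$ with
$n_k\ge m_k\to\infty$. Then $(Q_k)$ is relatively compact and its limit points
lie in $D(\pi)$. In particular, $D(\pi)$ is compact.
\end{Lem}

\begin{proof}
The laws with exponents $\phi_k\le\psi_{\nu'_k}$ are tight. Fix $i$ and
$\delta>0$. By fullness $\psi_\pi(\delta e_i)>0$, so
$\psi_\pi(t\one)<\psi_\pi(\delta e_i)$ for some $t>0$. For large $k$,
\[
 \psi_{\nu_k}\big(V_{k,i}(t\one)e_i\big)\le\psi_{\nu_k'}(t\one)
 <\psi_{\nu_k}(\delta e_i),
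\]
whence $V_{k,i}(t\one)<\delta$. So the laws with exponents $V_{k,i}$ are tight as
well, and $(Q_k)$ is relatively compact. A limit point $(V,\phi)$ satisfies
$\psi_\pi=\psi_\pi\circ V+\phi$. For $x\in S$, the continuous function
$\ip{x}{V}$ is a limit of exponents of laws on $S$: use $\ip{x}{V_k}$ in the first
case and $\sum_i\lfloor x_ia_{m_k,i}\rfloor V_{k,i}/a_{m_k,i}$ in the second.
Hence $(V,\phi)$ is a transition.
\end{proof}

The next lemma explains why lumpings appear.

\begin{Lem}\label{idem}
Let $\pi$ be full and let $E\in D(\pi)$ satisfy $E^2=E$.
\begin{enumerate}
\item[\textup{(i)}] There is a lumping $A$ such that $E=AR$ and $RA=I$, where
 $R=\sigma E$ for a section $\sigma$. If $E\ne I$, then $A$ has fewer than $d$
 classes.
\item[\textup{(ii)}] The law $\pi A$ is full, $\pi=(\pi A)R$, and $P\mapsto RPA$
 maps $D(\pi)$ into $D(\pi A)$. If $E$ lies in the connected component of $\Pi$,
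 then $D(\pi A)$ is connected.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Let $E=(V,\phi)$ have offspring kernel $K$ and immigration $\eta$. By
\eqref{product}, $V\circ V=V$ and $\phi\circ V=0$. Put $w:=V(\one)$ and
$J:=\{i:w_i>0\}$. Types outside $J$ have no offspring, so $V_i\equiv0$ for
$i\notin J$. Since $\phi(w)=0$, the coordinates in $J$ vanish under $\eta$. If
$J=\emptyset$, then $E=\Pi$ and we take $r=0$. Assume $J\neq\emptyset$.

\emph{Conserved functionals.} Fix $u$, and put $v:=V(u)$ and
$g(x):=\ee^{-\ip{x}{v}}$. Since $V(v)=v$ and $\phi(v)=0$, we have
$\int g(y)E(x,\dd y)=g(x)$. Let $Z$ have law $\pi$, and let $Z'$ have conditional
law $E(Z,\cdot)$. Then $Z'$ also has law $\pi$, and
\[
 \EE\big(g(Z')-g(Z)\big)^2=\EE g(Z')^2-\EE g(Z)^2=0 .
\]
Thus $\ip{\cdot}{v}$ is almost surely constant under $E(x,\cdot)$ for
$\pi$-almost every $x$. Given $i$, choose such an $x$ with $x_i>0$. The
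functional is then constant under the convolution factor $K(x_ie_i,\cdot)$ too.
So $t\mapsto x_iV_i(tv)$ is linear, and $V_i(tv)=tV_i(v)=tv_i$. We have shown
that, for every $v$ in the range of $V$ and every $i$,
\begin{equation}\label{conserved}
 \ip{y}{v}=v_i\qquad\text{for $K(e_i,\cdot)$-almost every $y$.}
\end{equation}

\emph{The classes.} Taking $v=w$ shows that the coordinates in $J$ are bounded
under $K(e_i,\cdot)$. So the matrix
\[
 m_{ij}:=\int y_j\,K(e_i,\dd y),\qquad i,j\in J,
\]
is finite. It is idempotent, because $K^2=K$ and the types outside $J$ have no
offspring. It has no zero column, because $\pi=(\pi K)*\eta$ is full. By
\eqref{conserved}, $p_{ij}:=m_{ij}w_j/w_i$ is a stochastic matrix.

A transient state $j$ of $p$ would satisfy $p_{ij}=(p^n)_{ij}\to0$ for all $i$,
which is excluded. Hence $J$ splits into closed irreducible classes
$C_1,\dots,C_r$. Each row of $p$ is a stationary vector, so the rows indexed by
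$C_k$ all equal the stationary vector of $C_k$, which is positive on $C_k$.
Integrating \eqref{conserved} gives $\sum_jp_{ij}v_j/w_j=v_i/w_i$. Consequently,
\begin{equation}\label{constant}
 V_i(u)/w_i\quad\text{is the same for all $i\in C_k$.}
\end{equation}
Moreover, for $i\in C_k$ and $te_i\in S$, almost surely under $K(te_i,\cdot)$,
\begin{equation}\label{total}
 \sum_{j\in C_k}w_jy_j=tw_i,\qquad y_j=0\quad(j\in J\setminus C_k).
\end{equation}

Suppose that $i\in C_k$ is continuous, and let $j\in C_k$. For small $t>0$,
\eqref{total} forces $y_j<1$, while $y_j$ has mean $tm_{ij}>0$. Hence $j$ is
continuous. Suppose instead that all types in $C_k$ are discrete. Then $m_{ij}>0$
and \eqref{total} give $w_j\le w_i$ for all $i,j\in C_k$, so $w$ is constant on
$C_k$. We may replace this constant by $1$ without affecting \eqref{constant}
and \eqref{total}.

The classes and weights now define a lumping $A$. By \eqref{total} and the
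property of $\eta$ noted above, $EA=A$. By \eqref{constant}, $E(x,\cdot)$ depends
only on $xA$. Therefore $E=A\sigma E=AR$ and $RA=\sigma EA=I$. If $r=d$, then $A$
is bijective, and $EA=A$ gives $E=I$.

(ii) Clearly $\pi A$ is full, and $\pi=\pi E=\pi AR$. For $P\in D(\pi)$ we get
$(\pi A)RPA=\pi PA=\pi A$. The continuous map $P\mapsto RPA$ sends $E$ to $I$ and
$\Pi_\pi$ to $\Pi_{\pi A}$. The last assertion follows from \eqref{ideal}.
\end{proof}

\begin{Lem}\label{semigroup}
Let $\pi$ be full.
\begin{enumerate}
\item[\textup{(i)}] The monoid $D(\pi)$ has finitely many invertible elements.
\item[\textup{(ii)}] If $D$ is a closed submonoid of $D(\pi)$ in which $I$ is not
 isolated, then $D$ contains a non-constant homogeneous process.
\item[\textup{(iii)}] Every non-constant homogeneous process in $D(\pi)$ is a
 relaxation. Its limit is an idempotent $E=AR$ as in Lemma \ref{idem}.
\end{enumerate}
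\end{Lem}

\begin{proof}
(i) Let $PQ=QP=I$. By \eqref{product}, neither $P$ nor $Q$ has immigration. For
$P(x,\cdot)$-almost every $y$ we have $Q(y,\cdot)=\delta_x$, hence
$\delta_y=QP(y,\cdot)=P(x,\cdot)$. So $P$, and likewise $Q$, is multiplication by
a non-negative matrix. A non-negative matrix with non-negative inverse is a
positive diagonal matrix times a permutation matrix. If the permutation is
trivial, then $P=I$, since all $P^n$, $n\in\ZZ$, lie in the compact set $D(\pi)$.
Thus the group of invertible elements embeds in the symmetric group.

(ii) For an idempotent $(V,\phi)\ne I$, Lemma \ref{idem} puts the range of $V$ in
a subspace of dimension less than $d$. So $\det(V(e_1),\dots,V(e_d))=0$, whereas
this determinant is $1$ at $I$. Together with (i), this shows that a
neighbourhood of $I$ contains no other idempotent and no other invertible
element. Now apply Lemma \ref{monoid}(ii) of the Appendix.

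(iii) By Lemma \ref{monoid}(iii), the limit points of $T_t$ as $t\to\infty$ form
a connected group $\Omega$. Write its identity element as $E=AR$. The map
$L\mapsto RLA$ is a homomorphism from $\Omega$ into the group of invertible
elements of $D(\pi A)$. It is injective, since $L=ELE=A(RLA)R$. By (i), $\Omega$
is finite, so $\Omega=\{E\}$ and $T_t\to E$. It follows that $T_tE=E$. In
particular $E\ne I$, so $r<d$. Finally, $T_tA=T_tEA=EA=A$.
\end{proof}

The last lemma of this section links $D(\pi)$ with the process. It does not use
\eqref{H2}.

\begin{Lem}\label{limit}
Assume \eqref{H1} and $X_n/a_n\distr\pi$, where $\pi$ is full. Let $D$ be a
closed submonoid of $D(\pi)$ that contains $\Pi$ and all limit points of
$P_{m,n}$ as $n\ge m\to\infty$. Let $\cM$ be the closed submonoid generated by the
limit points of $(P_{n-1,n})$. Then the elements of $\cM$ have no immigration,
and $\cM$ contains an idempotent that lies in the connected component $\cC$ of
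$\Pi$ in $D$.
\end{Lem}

\begin{proof}
By \eqref{H1}, $\phi_{n-1,n}\to0$, which gives the first assertion. For fixed
$m$, the function $\psi_m\circ V_{m,n}$ is the exponent of
$\sum_{k\le m}Y_{n,k}/a_n$. It tends to $0$ as $n\to\infty$, again by \eqref{H1}.
For large $m$ the law of $X_m/a_m$ is full, so $V_{m,n}\to0$. By \eqref{flow},
\begin{equation}\label{forget}
 P_{m,n}\to\Pi\quad\text{as $n\to\infty$, for all large $m$.}
\end{equation}

Suppose that $\cC\cap\cM=\emptyset$. In a compact metric space a component is
the intersection of its clopen neighbourhoods. Hence there is a clopen set
$U_0\subset D$ with $\cM\subset U_0$ and $\Pi\notin U_0$. Put
\[
 U:=\{P\in D:\ P\cM\subset U_0\}.
\]
This set is closed, and it is open in $D$ because $\cM$ is compact. Also $I\in U$,
$\Pi\notin U$ and $U\cM\subset U$. Let $2\delta:=\dist(U,D\setminus U)>0$.

By \eqref{forget}, for each large $m$ there is a first $n=n(m)>m$ with
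$\dist(P_{m,n},U)>\delta$. By Lemma \ref{compact}, along a subsequence of $m$,
\[
 P_{m,n-1}\to P\in D,\qquad P_{n-1,n}\to M\in\cM .
\]
Since $\dist(P,U)\le\delta$, we have $P\in U$. But then $P_{m,n}\to PM\in U$,
contrary to the choice of $n$.

Thus $\cC\cap\cM$ is non-empty. It is a closed subsemigroup by \eqref{ideal}, so
it contains an idempotent by Lemma \ref{monoid}(i).
\end{proof}

\section{Limit distributions: the case of nearly degenerate offspring}

\begin{Thm}\label{main}
Let $\pi$ be a full law on a state space $S$ with $d\ge1$ types. The following
are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $X_n/a_n\distr\pi$ for some process \eqref{GWI} and norming
 that satisfy \eqref{H1} and \eqref{H2};
\item[\textup{(ii)}] $D(\pi)$ is connected;
\item[\textup{(iii)}] $\pi$ is a cascade law.
\end{enumerate}
If these hold, the process in \textup{(i)} can be chosen with
$a_{n,i}/a_{n-1,i}\to1$ for all $i$.
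\end{Thm}

To construct a process we need long strings of small steps that renew the whole
population and never move its law far from $\pi$. A \emph{schedule for $\pi$
based at} a transition $E$ is an array $\{Q_{m,j}:1\le j\le k_m,\ m\in\NN\}$ of
transitions on $S$ such that, as $m\to\infty$,
\begin{gather}
 \max_j\dist(Q_{m,j},E)\to0,\label{S1}\\
 \max_j\dist(\pi Q_{m,1}\cdots Q_{m,j},\pi)\to0,\label{S2}\\
 Q_{m,1}\cdots Q_{m,k_m}\to\Pi_\pi.\label{S3}
\end{gather}

\begin{proof}[Proof of Theorem \ref{main}]
(i)$\Rightarrow$(ii). We have $P_{n-1,n}\to I$, so $\cM=\{I\}$ in Lemma
\ref{limit}. Apply that lemma with $D=D(\pi)$, and use \eqref{ideal}.

(ii)$\Rightarrow$(iii). We use induction on $d$, the case $d=0$ being trivial.
For $d\ge1$ the connected set $D(\pi)$ contains $I\neq\Pi$, so $I$ is not
isolated. By Lemma \ref{semigroup}, $D(\pi)$ contains a relaxation with
idempotent limit $AR$. By Lemma \ref{idem}(ii), $D(\pi A)$ is connected and
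$\pi=(\pi A)R$. The full law $\pi A$ has fewer types, so it is a cascade law, and
hence so is $\pi$.

(iii)$\Rightarrow$(i). By Lemma \ref{realize} of the Appendix, it suffices to
show that every cascade law has a schedule based at $I$. On the space $\{0\}$
take $k_m=1$ and $Q_{m,1}=I$. For the induction step, let $\pi=\pi'R$, where $R$
belongs to a relaxation $(T_t)$ with lumping $A:S\to S'$. Let $(Q'_{m,j})$ be a
schedule for $\pi'$ based at $I$.

We first lift a transition $Q'$ on $S'$, with offspring kernel $K'$ and
immigration $\eta'$, to a transition $\widehat Q$ on $S$. Fix a section $\sigma$.
For $i\in C_k$, let $\sigma_i$ be the section obtained from $\sigma$ by making
$i$ the representative of $C_k$. Give $\widehat Q$ the immigration $\eta'\sigma$
and the offspring kernel determined by
\[
 \widehat K(te_i,\cdot)=
 \begin{cases}
  K'(tw_ie_k,\cdot)\,\sigma_i & \text{if $i\in C_k$,}\\
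  \delta_{te_i} & \text{if $i$ lies in no class.}
 \end{cases}
\]
The map $Q'\mapsto\widehat Q$ is continuous, sends $I$ to $I$, and satisfies
$\widehat QA=AQ'$. Hence $\widehat QT_t\to AQ'R$ as $t\to\infty$. Since $RA=I$, we
obtain, for fixed $m$ and $j$,
\begin{equation}\label{rounds}
 (\widehat Q_{m,1}T_t)\cdots(\widehat Q_{m,j}T_t)
 \to A\,Q'_{m,1}\cdots Q'_{m,j}\,R\qquad\text{as $t\to\infty$.}
\end{equation}
Choose $t_m\in\NN$ so large that, at $t=t_m$ and for all $j$, the two sides of
\eqref{rounds} are within $1/m$ of each other, and so are the images of $\pi$
under them.

Row $m$ of the new array consists of one round for each $j$. Round $j$ is
$\widehat Q_{m,j}$ followed by $mt_m$ copies of $T_{1/m}$. Condition \eqref{S1}
clearly holds with $E=I$. Condition \eqref{S3} follows from
$A\Pi_{\pi'}R=\Pi_\pi$.

Let $\nu_{m,j}$ be the image of $\pi$ after $j$ rounds, with $\nu_{m,0}=\pi$.
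Since $\pi A=\pi'$, it is within $1/m$ of $\pi'Q'_{m,1}\cdots Q'_{m,j}R$. Therefore
$\nu_{m,j}\to\pi'R=\pi$ uniformly in $j$. At any point of round $j$ the law is
$\nu_{m,j-1}\widehat Q_{m,j}T_t$ for some $t\ge0$. The set
$\{T_t:t\ge0\}\cup\{AR\}$ is compact, and its elements preserve $\pi$ by
\eqref{relax}. So these laws also tend to $\pi$, uniformly in $j$ and $t$. This
proves \eqref{S2}.
\end{proof}

\begin{Rem}
The lifted steps $\widehat Q_{m,j}$ need not preserve $\pi$. The fast relaxation
repairs the error after each of them, as in the averaging principle for
perturbed semigroups; see Kurtz \cite{Ku}.
\end{Rem}

\section{Limit distributions: the case of arbitrary offspring}

We now drop \eqref{H2}. The offspring laws need not converge, and their mean
matrices, if they exist, may be reducible or periodic.

\begin{Thm}\label{general}
Let $\pi$ be a full law on a state space $S$ with $d\ge1$ types. The following
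are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $X_n/a_n\distr\pi$ for some process \eqref{GWI} and norming
 that satisfy \eqref{H1};
\item[\textup{(ii)}] there are a lumping $A:S\to S'$, a cascade law $\pi'$ on
 $S'$, and a transition $B$ from $S'$ to $S$ without immigration, such that
 \[
  BA=I\qquad\text{and}\qquad\pi=\pi'B .
 \]
\end{enumerate}
If $d=1$, then every process as in \textup{(i)} satisfies \eqref{H2}, and
\textup{(i)} holds if and only if $\pi$ is an equilibrium.
\end{Thm}

\begin{proof}
(i)$\Rightarrow$(ii). Lemma \ref{limit} with $D=D(\pi)$ gives an idempotent $E$
without immigration in the component of $\Pi$. By Lemma \ref{idem}, $E=AB$ with
$B=\sigma E$ and $BA=I$. Moreover $\pi=(\pi A)B$, and $D(\pi A)$ is connected. By
Theorem \ref{main}, $\pi A$ is a cascade law.

(ii)$\Rightarrow$(i). By the proof of Theorem \ref{main}, $\pi'$ has a schedule
$(Q'_{m,j})$ based at $I$. Put $Q_{m,j}:=AQ'_{m,j}B$. Since $BA=I$,
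\[
 Q_{m,1}\cdots Q_{m,j}=A\,Q'_{m,1}\cdots Q'_{m,j}\,B,\qquad \pi A=\pi'.
\]
So $(Q_{m,j})$ is a schedule for $\pi$ based at $AB$, which has no immigration.
Lemma \ref{realize} applies.

Let $d=1$. A limit point of $(P_{n-1,n})$ has the form $(V,0)$ with
$\psi_\pi\circ V=\psi_\pi$. As $\psi_\pi$ is strictly increasing, $V$ is the
identity. This gives \eqref{H2}, and the last assertion follows from Theorem
\ref{main}.
\end{proof}

\begin{Rem}
For $S=\ZZ_+^d$, let $C_0$ be the set of types outside the classes. Condition (ii)
says that $\pi$ has generating function
\[
 F(z)=\Phi\big(B_1(z),\dots,B_r(z)\big),\qquad
 B_k(z)=\sum_{i\in C_k}p_i\,z_i\,c_i\big((z_j)_{j\in C_0}\big).
\]
Here $\Phi$ is the generating function of a cascade law, $(p_i)_{i\in C_k}$ is a
probability vector, and the $c_i$ are arbitrary generating functions. The choice
$F(z)=\exp\{\lambda(z_1c(z_2)-1)\}$ shows that every compound Poisson law on
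$\ZZ_+$ is the limit of one coordinate of a two-type process satisfying
\eqref{H1}.
\end{Rem}

\begin{Rem}
By contrast, under a full cascade law on $\ZZ_+^d$, no sum $\sum_{j\in C}x_j$ with
$C\ne\emptyset$ is almost surely even, whatever $d$ is. Suppose it were, and fix
$i\in C$. For $P\in D(\pi)$ with offspring kernel $K$, the law $K(e_i,\cdot)$ is a
convolution factor of $P(x,\cdot)$ for some $x$ with $\pi\{x\}>0$. So the sum has
constant parity under $K(e_i,\cdot)$. This parity is continuous in $P$, odd at
$I$ and even at $\Pi$, which contradicts connectedness. Taking $c(z_2)=z_2^2$
above, we see that the classes in Theorems \ref{main} and \ref{general} differ
already for $d=2$.
\end{Rem}

\section{Limit distributions without norming}

In this section $S=\ZZ_+^d$ and $a_n=\one$. Since
$\PP(Y_{n,k}\ne0)\le\PP(\vare_k\ne0)$, condition \eqref{H1} is equivalent to
\begin{equation}\label{H1lattice}
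 \PP(\vare_n\ne0)\to0\qquad\text{and}\qquad
 \PP(Y_{n,k}\ne0)\to0\quad\text{for each fixed $k$.}
\end{equation}

We first turn Theorem \ref{main} into a test. Put $e_0:=0$. A \emph{system of
rates} is a summable family of numbers $q_i(y)\ge0$, where $0\le i\le d$ and
$y\in\ZZ_+^d\setminus\{e_i\}$. An individual of type $i\ge1$ is replaced by $y$ at
rate $q_i(y)$, and a batch $y$ immigrates at rate $q_0(y)$. Write
\[
 f_i(z):=\sum_yq_i(y)\,(z^y-z^{e_i}),\qquad z^y:=z_1^{y_1}\cdots z_d^{y_d}.
\]

\begin{Thm}\label{test}
Let $\pi$ be a full law on $\ZZ_+^d$, $d\ge1$, with generating function $F$.
Consider the following linear equation for a system of rates:
\begin{equation}\label{pde}
 f_0(z)F(z)+\sum_{i=1}^df_i(z)\,\partial_iF(z)=0,\qquad z\in[0,1)^d.
\end{equation}
\begin{enumerate}
\item[\textup{(i)}] If \eqref{pde} has only the zero solution, then $\pi$ is not
 a cascade law.
\item[\textup{(ii)}] Every non-zero solution defines a relaxation. If $A$ is its
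 lumping, then $\pi$ is a cascade law if and only if $\pi A$ is.
\end{enumerate}
\end{Thm}

Thus membership is settled by at most $d$ such equations, and at each step any
non-zero solution may be used.

\begin{proof}
We begin with a slightly stronger fact than is needed for (ii). Suppose that
\eqref{pde} holds with $\tilde f_i(z):=f_i(z)-\kappa_iz^{e_i}$ in place of
$f_i(z)$, where $\kappa_0,\dots,\kappa_d\ge0$. We claim that all $\kappa_i$
vanish, and that the rates define a homogeneous process in $D(\pi)$.

Consider the minimal branching process with rates $q_1,\dots,q_d$, in which each
individual of type $i$ also kills the whole process at rate $\kappa_i$. Its
vector $G_t(z)$ of possibly defective generating functions solves the backward
equations $\partial_tG_{t,i}=\tilde f_i(G_t)$, $G_0(z)=z$; see
\cite[Chapter V]{AN}. Since $\tilde f_i(z)\le c(1-z_i)$ for a constant $c$, the
solution stays in $[0,1)^d$ when it starts there. Differentiation in $t$ and the
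assumed equation give
\begin{equation}\label{integral}
 F(z)=F\big(G_t(z)\big)\exp\Big\{\int_0^t\tilde f_0\big(G_s(z)\big)\,\dd s\Big\}.
\end{equation}
The first factor is at most $1$, and the second is at most $\ee^{-\kappa_0t}$. As
$z\uparrow\one$, both must tend to $1$. So $\kappa_0=0$ and, by fullness,
$G_t(z)\to\one$. There is therefore neither explosion nor killing, and all
$\kappa_i$ vanish. The second factor in \eqref{integral} is now the generating
function of the population created by immigration up to time $t$. Hence
\eqref{integral} says that $\pi$ is invariant, and the claim is proved.

(ii) A non-zero solution gives a non-constant homogeneous process in $D(\pi)$.
By Lemma \ref{semigroup}(iii) it is a relaxation, and $\pi=(\pi A)R$. If $\pi A$
is a cascade law, so is $\pi$, by definition. The converse follows from Theorem
\ref{main} and Lemma \ref{idem}(ii).

(i) Let $\pi$ be a cascade law. As $D(\pi)$ is connected, it contains a sequence
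$P_n\to I$ with $P_n\ne I$. Let $\nu_{n,0}$ be the immigration and
$\nu_{n,1},\dots,\nu_{n,d}$ the offspring laws of $P_n$. Let $g_{n,0},\dots,g_{n,d}$
be their generating functions, and put
$c_n:=\sum_{i=0}^d(1-\nu_{n,i}\{e_i\})$. Then $0<c_n\to0$. Along a subsequence,
\[
 \nu_{n,i}\{y\}/c_n\to q_i(y)\quad(y\ne e_i),\qquad
 (1-\nu_{n,i}\{e_i\})/c_n\to\kappa_i+\sum_yq_i(y),
\]
where $\kappa_i\ge0$ by Fatou's lemma. The $\kappa_i$ and $q_i(y)$ add up to $1$.
For $z\in[0,1)^d$, dominated convergence gives
$(g_{n,i}(z)-z^{e_i})/c_n\to\tilde f_i(z)$. Expanding the identity
$F=g_{n,0}\,F(g_{n,1},\dots,g_{n,d})$ to first order yields \eqref{pde} for the
$\tilde f_i$. By the claim all $\kappa_i$ vanish, so the $q_i(y)$ form a non-zero
solution.
\end{proof}

Next we show that the number of stages cannot be reduced. Put
$\gamma_{n,i}:=(n+1)^{-1/i}$. In step $n$, let an individual of type $i$ have one
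child of type $i$ with probability $1-\gamma_{n,i}$. If $i<d$, let it
independently have one child of type $i+1$ with probability $\gamma_{n,i+1}$.
There are no other children. Let $\vare_n=e_1$ with probability $\gamma_{n,1}$,
and $\vare_n=0$ otherwise.

\begin{Thm}\label{sharp}
This process satisfies \eqref{H1} and \eqref{H2}, and
\[
 X_n\distr(Z_1,\dots,Z_d),
\]
where $Z_0=1,Z_1,Z_2,\dots$ are the generation sizes of a Galton--Watson process
with $\Po(1)$ offspring. Every representation of the limit as a cascade law has
exactly $d$ stages. In particular, for $d\ge2$ the limit is not an equilibrium.
\end{Thm}

For $d=2$ the second marginal is a Neyman type A law. Its appearance under a
separation of time scales is known from homogeneous models of gene expression;
see \cite{BKWL}.

\begin{proof}
Condition \eqref{H2} is clear. With $X_{n,0}:=1$,
\[
 \EE X_{n,i}=(1-\gamma_{n,i})\,\EE X_{n-1,i}+\gamma_{n,i}\,\EE X_{n-1,i-1},
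\]
so $\EE X_{n,i}\le1$. For $n>k$, the coordinates of $\EE Y_{n,k}$ obey the same
recursion with zeroth coordinate $0$. Since $\sum_n\gamma_{n,i}=\infty$, induction
on $i$ gives $\EE Y_{n,k}\to0$. Hence \eqref{H1lattice} holds.

The variable $X_{n,1}$ is binomial with parameters $n$ and $1/(n+1)$, so it
converges to $\Po(1)$. Let $i\ge2$, and assume that the first $i-1$ coordinates
converge as stated. Put $m:=n-\lfloor n^{1/i}\log n\rfloor$. Then
\[
 \sum_{m<k\le n}\gamma_{k,i}\to\infty,\qquad
 \sum_{m<k\le n}\gamma_{k,j}\to0\quad(j<i).
\]
By the bound on the means, two events have probability tending to $1$. The first
$i-1$ coordinates are constant on $[m,n]$, and no individual of type $i$ at time
$m$ has a descendant of type $i$ at time $n$.

Condition on a trajectory of the first $i-1$ coordinates that is constant on
$[m,n]$, with $X_{m,i-1}=x$. Count the lines of type $i$ that start after time $m$
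and reach time $n$. This is a sum of independent Bernoulli variables. For each
$k\in(m,n]$ there are $x$ of them with mean
$\gamma_{k,i}\prod_{k<l\le n}(1-\gamma_{l,i})$. The largest mean tends to $0$ and
the sum of the means tends to $x$. So the count converges to $\Po(x)$, which
completes the induction.

The limit law $\pi$ has support
\[
 \Sigma=\{x\in\ZZ_+^d:\ x_i=0\text{ implies }x_{i+1}=0\text{, for all }i<d\}.
\]
Let $\pi=\pi'R$ for a relaxation $(T_t)$ with lumping $A$. By \eqref{relax}, $T_t$
preserves $\pi$, and hence $\Sigma$. Fix $t>0$ so small that the immigration of
$T_t$ has an atom at $0$ and its offspring law of type $j$ has an atom at $e_j$,
for every $j$.

Let $i<d$. Under $T_t$, an individual of type $i$ almost surely leaves at least
one individual of type $i$. Otherwise $T_t$ could lead from $\one\in\Sigma$ to a
state with $x_i=0$ and $x_{i+1}\ge1$. Thus the $i$th coordinate cannot decrease
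under $T_t$. Since $\pi$ is invariant, this coordinate is almost surely unchanged
from every state in $\Sigma$. By iteration the same holds for the limit $AR$.

Consequently, on $\Sigma\supset\NN^d$ the vector $xA$ determines
$x_1,\dots,x_{d-1}$. So every integer vector in the kernel of the linear map $A$
is a multiple of $e_d$. The only such lumping with $r<d$, up to the order of the
classes, deletes the last coordinate. Hence $\pi'=\pi A$ is the law of
$(Z_1,\dots,Z_{d-1})$, and induction on $d$ finishes the proof.
\end{proof}

In this example an individual may have two children. The next theorem shows that
this is essential. Call a transition \emph{Bernoulli} if every individual has at
most one child in total. In a homogeneous process of Bernoulli transitions, the
individuals move independently according to a finite Markov chain with killing,
as in a network of infinite-server queues (compare \cite{HS}). We call the
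equilibrium of such a process a \emph{Bernoulli equilibrium}.

\begin{Thm}\label{bernoulli}
Let $\pi$ be a full law on $\ZZ_+^d$. Then $X_n\distr\pi$ for some process
\eqref{GWI} that satisfies \eqref{H1} and in which every individual has at most
one child if and only if $\pi$ is a Bernoulli equilibrium.
\end{Thm}

\begin{proof}
If $T_t\to\Pi_\pi$, use $T_{1/n}$ in step $n$. Then $P_{k,n}\to\Pi_\pi$ for each
$k$, and $P_{n-1,n}\to I$. This gives convergence and \eqref{H1lattice}.

For the converse, let $D_1(\pi)$ be the closed submonoid of Bernoulli transitions
in $D(\pi)$. If $E=AR\in D_1(\pi)$ is idempotent, then $P\mapsto RPA$ maps
$D_1(\pi)$ into $D_1(\pi A)$. So Lemma \ref{idem}(ii) holds with $D_1$ in place of
$D$, by the same proof.

\emph{Claim.} Let $E=AR\in D_1(\pi)$ be an idempotent that either has no
immigration or is the limit of a relaxation $(T_t)$ in $D_1(\pi)$. If $\pi A$ is a
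Bernoulli equilibrium, then so is $\pi$.

Let $B$ be the offspring kernel and $\eta$ the immigration of $R$. Since $R$ is
Bernoulli and $RA=I$, the kernel $B$ gives each individual of type $k$ a random
type in $C_k$. The law $\eta$ lives on the set $C_0$ of types outside the classes.
So $\pi$ is the product of the laws $(\pi A)B$ and $\eta$ on disjoint sets of
types. It suffices to treat the two factors separately.

Let a homogeneous process of Bernoulli transitions, with offspring kernels $K'_t$
and immigrations $\eta'_t$, have equilibrium $\pi A$. Let an individual move between
classes according to the chain $(K'_t)$, and let it draw a new type from $B$
whenever it enters a class. The resulting kernels $\widehat K_t$ satisfy
$B\widehat K_t=K'_tB$ and $\widehat K_t(e_i,\cdot)\to\delta_0$. Together with the
immigrations $\eta'_tB$, they therefore form a homogeneous process with
equilibrium $(\pi A)B$.

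If $E$ has no immigration, then $C_0=\emptyset$ by fullness. Otherwise the
restriction of $(T_t)$ to $\{x:xA=0\}$ has equilibrium $R(0,\cdot)=\eta$. The claim
follows.

By Lemma \ref{semigroup}, the claim and induction on $d$, a full law $\pi$ with
connected $D_1(\pi)$ is a Bernoulli equilibrium. Now let $\pi$ be a limit as in the
theorem. Lemma \ref{limit} with $D=D_1(\pi)$ gives an idempotent $E=AR$ without
immigration for which $D_1(\pi A)$ is connected. One more use of the claim
completes the proof.
\end{proof}

For a finite measure $\mu$ on $\NN$, let $\CP(\mu)$ be the law with generating
function $\exp\{\sum_j\mu\{j\}(z^j-1)\}$. Steutel and van Harn \cite{SH} proved
that a law on $\ZZ_+$ with generating function $F$ is of the form $\CP(\mu)$ with
$j\mu\{j\}$ non-increasing if and only if
\begin{equation}\label{dsd}
 F(z)/F(1-\varrho+\varrho z)\quad
 \text{is a generating function for all $\varrho\in[0,1)$.}
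\end{equation}
With their result, the case $d=1$ answers the question in \cite{GIPV}.

\begin{Cor}
Fix a sequence $(\varrho_n)$ in $[0,1)$ satisfying \eqref{rho}. A law $\pi$ on
$\ZZ_+$ is the limit of an INAR(1) process with these offspring means, for some
choice of immigration laws, if and only if $\pi=\CP(\mu)$ with
\[
 \mu\{1\}\ge2\mu\{2\}\ge3\mu\{3\}\ge\cdots.
\]
\end{Cor}

\begin{proof}
The case $\pi=\delta_0$ is trivial, so let $\pi$ be full. Let $F_n$ and $H_n$ be the
generating functions of $X_n$ and $\vare_n$. Then
$F_n(z)=F_{n-1}(1-\varrho_n+\varrho_nz)H_n(z)$.

If $X_n\distr\pi$, then $H_n\to1$ on $(0,1)$. Also
$\varrho_{k+1}\cdots\varrho_n\to0$ for each $k$, so \eqref{H1lattice} holds. By
Theorem \ref{bernoulli}, $\pi$ is preserved by Bernoulli transitions with survival
probabilities $\ee^{-ct}$, $t\ge0$, for some $c>0$. This gives \eqref{dsd}.

Conversely, under \eqref{dsd} take $H_n(z):=F(z)/F(1-\varrho_n+\varrho_nz)$. By
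induction, $F_n(z)=F(z)/F\big(1-\varrho_1\cdots\varrho_n(1-z)\big)$, which tends
to $F(z)$.
\end{proof}

So the conjecture is false under \eqref{rho}, the standing assumption of
\cite{GIPV}. Without any restriction on $(\varrho_n)$ it holds trivially, since one
may take $\varrho_n=0$.

\medskip
\noindent\textbf{Open Problem.} Our theorems do not cover centring or norming by
matrices. Which non-degenerate laws are limits of $(X_n-b_n)M_n$, with vectors
$b_n$ and invertible matrices $M_n$, when the suitably centred summands
$Y_{n,k}M_n$ are uniformly negligible?

\section{Appendix}

The first lemma belongs to the theory of compact semigroups. Part (i) is a
theorem of Numakura \cite{N}, and part (ii) is a simple case of the results of
\cite{MS}. We include proofs of (ii) and (iii).

\begin{Lem}\label{monoid}
Let $D$ be a compact metric monoid with jointly continuous multiplication and
identity $I$.
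\begin{enumerate}
\item[\textup{(i)}] Every non-empty closed subsemigroup contains an idempotent.
\item[\textup{(ii)}] Suppose that $I$ is not isolated, and that some
 neighbourhood of $I$ contains no other idempotent and no other invertible
 element. Then $D$ contains a non-constant continuous semigroup $(T_t)_{t\ge0}$
 with $T_0=I$.
\item[\textup{(iii)}] For any continuous semigroup $(T_t)_{t\ge0}$ in $D$, the set
 $\Omega$ of limit points as $t\to\infty$ is a connected group.
\end{enumerate}
\end{Lem}

\begin{proof}
(ii) Choose an open set $U\ni I$ whose closure $\overline U$ lies in the given
neighbourhood. If all powers of an element $L$ lie in $\overline U$, then $L=I$.
Indeed, by (i) the closure of $\{L^j:j\ge1\}$ contains an idempotent, which must
be $I$. If $L^{j_n}\to I$, then a limit point of $L^{j_n-1}$ is an inverse of $L$.
So $L$ is invertible, and $L=I$.

Take $P_n\to I$ with $P_n\ne I$. By the previous paragraph there is a least
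$k_n\ge1$ with $P_n^{k_n}\notin U$. Fix a free ultrafilter on $\NN$, and define
\[
 T_t:=\lim P_n^{\lfloor tk_n\rfloor}
\]
along it. We have $T_{s+t}=T_sT_t$, because $P_n\to I$ and
$\lfloor(s+t)k\rfloor-\lfloor sk\rfloor-\lfloor tk\rfloor\in\{0,1\}$. Moreover
$T_1\notin U$, and $T_t\in\overline U$ for $t<1$.

A limit point of $T_t$ as $t\downarrow0$ has all its powers in $\overline U$, so it
equals $I$. This gives right continuity. Left continuity follows from
$T_{t-s}T_s=T_t$ and compactness.

(iii) The set $\Omega=\bigcap_s\overline{\{T_t:t\ge s\}}$ is a decreasing
intersection of non-empty compact connected sets, so it is non-empty and
connected. It is a commutative semigroup. Given $L,L'\in\Omega$, choose
$s_n\to\infty$ and $t_n$ with $T_{s_n}\to L$, $T_{t_n}\to L'$ and
$t_n-s_n\to\infty$. A limit point $L''$ of $T_{t_n-s_n}$ lies in $\Omega$ and
satisfies $LL''=L'$. Hence $\Omega$ is a group.
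\end{proof}

The second lemma turns a schedule into a single Galton--Watson process that
converges along the whole sequence of generations.

\begin{Lem}\label{realize}
Suppose that the full law $\pi$ has a schedule based at a transition $E$ without
immigration. Then there are a process \eqref{GWI} and a norming with
$a_{n,i}/a_{n-1,i}\to1$ such that \eqref{H1} holds and $X_n/a_n\distr\pi$. If
$E=I$, then \eqref{H2} holds as well.
\end{Lem}

\begin{proof}
\emph{Discretization.} For $b\in\NN$, let $\Lambda_b$ be the transition that keeps
the discrete coordinates and independently replaces each continuous coordinate
$x_i$ by $b^{-2}$ times a $\Po(b^2x_i)$ variable. It has no immigration. Put
$L_{b,c}:=\Lambda_{b+1}\cdots\Lambda_c$ for $1\le b\le c$.

For a continuous type $i$, the law $L_{b,c}(e_i,\cdot)$ lives on the $i$th axis,
with mean $e_i$ and variance $\sum_{b<l\le c}l^{-2}\le1/b$. Hence the family
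$(L_{b,c})$ is relatively compact, and $L_{b,c}\to I$ as $b\to\infty$, uniformly in
$c$. In particular $\Lambda_b\to I$.

Each row of the schedule is finite. So we can choose integers $b_1<b_2<\cdots$
such that \eqref{S1}--\eqref{S3} still hold after every $Q_{m,j}$ is replaced by
$Q_{m,j}\Lambda_{b_m}$. We make this replacement, and write $W_m$ for the product
of row $m$. Thus $W_m\to\Pi$.

\emph{The process.} Let $m_1<m_2<\cdots$ be indices to be chosen below. List the
entries of row $m_1$, then the $\Lambda_b$ with $b_{m_1}<b\le b_{m_2}$, then the
entries of row $m_2$, and so on. Call the resulting sequence $P_1,P_2,\dots$, and
let row $m_l$ end at position $n_l$.

Every $P_n$ ends with a factor $\Lambda_b$. With this $b$, set $a_{n,i}:=b^2$ for
the continuous types, and put $a_0:=a_1$. Then $a_{n,i}\to\infty$ for these types,
and $a_{n,i}/a_{n-1,i}\to1$.

Let $K_n$ and $\eta_n$ be the offspring kernel and the immigration of $P_n$. Both
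live on $\{x/a_n:x\in\ZZ_+^d\}$. Define the process by giving $\xi_{n,i,j}/a_n$ the
law $K_n(e_i/a_{n-1,i},\cdot)$ and $\vare_n/a_n$ the law $\eta_n$. Then
$P_{k,n}=P_{k+1}\cdots P_n$. Since $\dist(P_n,\{E,I\})\to0$, we have
$\phi_{n-1,n}\to0$, and \eqref{H2} holds if $E=I$.

\emph{Choice of the rows.} Put $m_1=1$, and suppose that $m_1,\dots,m_l$ have been
chosen. For each $k\le n_l$,
\[
 P_{k,n_l}\,L_{b,c}\,W_m\to\Pi\qquad\text{as $m\to\infty$,}
\]
uniformly in $b$ and $c$, by relative compactness. So we can choose $m_{l+1}$ such
that $\dist(P_{k,n_{l+1}},\Pi)<1/l$ for all $k\le n_l$. Hence $P_{k,n_l}\to\Pi$ as
$l\to\infty$, for every fixed $k$.

\emph{Convergence.} For $n_l\le n<n_{l+1}$, the transition $P_{n_l,n}$ is some
$L_{b_{m_l},c}$ followed by a possibly empty initial product of row $m_{l+1}$. As
$n\to\infty$ the first factor tends to $I$. By \eqref{S2} and Lemma \ref{compact},
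the second factors form a relatively compact sequence with limit points in
$D(\pi)$. Since $\Pi P=\Pi$ for $P\in D(\pi)$, we conclude that
\[
 P_{k,n}=P_{k,n_l}P_{n_l,n}\to\Pi\qquad\text{as $n\to\infty$, for every $k$.}
\]
For $k=0$ this says that $X_n/a_n\distr\pi$.

\emph{Negligibility.} The exponent of $Y_{n,k}/a_n$ is
$\phi_{k-1,k}\circ V_{k,n}$. So \eqref{H1} follows if
$\phi_{k-1,k}(V_{k,n}(\one))\to0$ for every choice of $k=k(n)\le n$. Passing to a
subsequence, we may assume that $k$ is constant or tends to infinity. In the first
case $V_{k,n}\to0$. In the second, $V_{k,n}(\one)$ is bounded by Lemma
\ref{compact}, and $\phi_{k-1,k}\to0$ locally uniformly.
\end{proof}

\end{document}
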